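\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Prob}{\mathbf{Pr}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{\bf Oracle rates for well-conditioned Gaussian network autoregressions from the ups and downs of $p+2$ observations per node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network time series are usually centred and scaled node by node before a generalised network autoregressive (GNAR) model is fitted. For short series this step makes least squares inconsistent, however many nodes there are. We show that the information needed for optimal rates survives it. Let a stationary Gaussian vector autoregression of order $p$ be well conditioned, uniformly in the dimension, and let each node be observed through its own unknown strictly increasing transformation. Then $p+2$ time points suffice to attain, up to a constant, the minimax squared Frobenius risk of an oracle who knows all the transformations. This holds in every dimension and for every star-shaped class of such models, including community-$\alpha$ GNAR models with interactions and with known or unknown communities. The estimator uses only whether each series rose or fell. With $p+1$ time points, uniformly consistent estimation is impossible. For unknown node-wise scales and trends that obey a known recurrence of order $m$, the corresponding length is exactly $p+m+1$. Counterexamples show that neither the conditioning nor the assumption on the innovation law can simply be dropped.
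\end{abstract}

\noindent{\it Keywords:} network time series, incidental parameters, standardisation, Gaussian copula, minimax risk, short panels.

\section{Introduction}

Many longitudinal data sets record a large number $d$ of linked units at a small number $T$ of times. Generalised network autoregressive (GNAR) models suit this shape of data because all nodes share a few coefficients; see \citet{zhu17} and \citet{knight20}. \citet{nason25} recently added community-specific coefficients and asymmetric interactions between communities. They argue that estimation error decreases with the product $dT$, so that dimension is an asset, and on this basis analyse twelve presidential elections in the USA.

Sharing coefficients is sensible only when the series are on a common scale. In their application, as in much GNAR practice, each series is therefore centred and scaled by its own sample mean and standard deviation. Their theory concerns a process that is already on the common scale. The difference matters when $T$ is small, because standardising estimates $2d$ quantities from $T$ observations each. This is an incidental parameter problem in the sense of \citet{neyman48}, and the network makes it an unusual one. If node $i$ has scale $\sigma_i$, then a network coefficient $\beta$ with weight $w_{ij}$ appears in the observed data as $\beta w_{ij}\sigma_i/\sigma_j$. Each unknown scale thus enters the equation of every neighbour, and differencing does not remove it.

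We ask whether dimension remains an asset when every node has its own unknown units, and how long the series must be for this to happen.

\subsection{Contribution and paper structure}

Our main results concern stationary Gaussian processes that are well conditioned in the sense of Assumptions~\ref{ass}. Section~\ref{sec:model} describes two observation schemes. One has unknown node-wise trends and scales, and the other has arbitrary increasing transformations. That section also computes the bias of least squares after standardising and reviews earlier work.

Section~\ref{sec:est} contains the main result, Theorem~\ref{th:main}. Under arbitrary increasing transformations and with $T\ge p+2$, an estimator based on the signs of successive differences has the same minimax rate as an oracle who sees the untransformed process. The model class need only be star-shaped, and the constant does not depend on the class, on $d$ or on $T$. For a first-order model, three observations per node are enough, although each node carries an unknown function. For classes with no structure at all, a constant multiple of the oracle's series length suffices. Corollary~\ref{cor} gives explicit finite-sample bounds for community-$\alpha$ models.

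Section~\ref{sec:limits} shows that the length $p+2$ cannot be reduced, and examines the other assumptions. Section~\ref{sec:usa} discusses the election analysis. All proofs are in the appendices.

\subsection{Review of GNAR models}

Let $W=(w_{ij})$ be the weights matrix of a static network on $d$ nodes, and let $S_r$ indicate the pairs of nodes at graph distance $r$. Let $K_1,\dots,K_C$ partition the nodes into communities, with sizes $d_c$ and indicator vectors $\xi_c$. Write $W_{c:\tilde c}$ for $W$ with all entries outside $K_c\times K_{\tilde c}$ set to zero, and $W_c=W_{c:c}$. The community-$\alpha$ model of \citet{nason25} is the vector autoregression (VAR)
\begin{equation}\label{eq:var}
Y_t=\sum_{k=1}^p\Phi_kY_{t-k}+u_t
\end{equation}
in which
\begin{equation}\label{eq:gnar}
\Phi_k=\sum_{c=1}^C\Big[\alpha_{k,c}\diag(\xi_c)+\sum_r\Big\{\beta_{k,r,c}\,W_c\odot S_r+\sum_{\tilde c\ne c}\gamma_{k,r,c:\tilde c}\,W_{c:\tilde c}\odot S_r\Big\}\Big].
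\end{equation}
Here $\odot$ is the entrywise product, and coefficients excluded by the model order are zero. The $q$ free coefficients form a vector $\theta$. The case $C=1$ is the global-$\alpha$ model, and a \emph{one-stage} model uses only $r=1$. For row-normalised weights, a sufficient condition for stationarity is
\begin{equation}\label{eq:l1}
\sum_k\Big\{|\alpha_{k,c}|+\sum_r\Big(|\beta_{k,r,c}|+\sum_{\tilde c\neq c}|\gamma_{k,r,c:\tilde c}|\Big)\Big\}\le\rho<1\qquad\text{for all }c.
\end{equation}

\section{GNAR models with unknown node-wise units}\label{sec:model}

\subsection{Trends, scales and transformations}

We regard $Y_t$ as latent and observe $X_1,\dots,X_T$. Let $B$ be the backshift operator, and let $\psi(z)=\sum_{j=0}^m\psi_jz^j$ be a known real polynomial with $\psi_0\psi_m\ne0$. We consider two schemes.
\begin{description}
\item[Trend and scale.] Here $X_{i,t}=f_i(t)+\sigma_iY_{i,t}$, where $\sigma_i>0$ and $\psi(B)f_i=0$. The choice $\psi=1-z$ gives unknown means, $(1-z)^2$ gives linear trends, and $1-z^m$ gives seasonal means. With $\psi=1$ only the scales are unknown.
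\item[Monotone.] Here $X_{i,t}=g_i(Y_{i,t})$, where each $g_i$ is strictly increasing. In this scheme we always take $\psi=1-z$, so $m=1$.
\end{description}
The quantities $f_i$, $\sigma_i$ and $g_i$ are non-random and otherwise unrestricted, and we call them \emph{nuisance parameters}. In both schemes
\begin{equation}\label{eq:inv}
\sign\{\psi(B)X_{i,t}\}=\sign\{\psi(B)Y_{i,t}\},\qquad t=m+1,\dots,T.
\end{equation}

\subsection{Least squares after standardising}

The usual procedure fails even for white noise. The following calculation is a version of the bias found by \citet{nickell81}.

\begin{proposition}\label{prop:ls}
Let $X_{i,t}=\mu_i+\sigma_iY_{i,t}$, where the $Y_{i,t}$ are independent standard normal variables. Consider undirected networks with degrees between $1$ and a fixed bound, and with $w_{ij}=1/\deg(i)$ on edges. Fix $T\ge p+2$, standardise each series, and fit the one-stage global-$\alpha$ model of order $p$ by least squares. Then $\hat\alpha_k\to-1/(T-p)$ in probability as $d\to\infty$, for each $k$.
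\end{proposition}

This bias is larger than the nominal error $(dT)^{-1/2}$ as soon as $d\ge T$.

\subsection{Comparison with other approaches}

Least-squares theory for network autoregressions treats the common scale as given; see \citet{zhu17}, \citet{knight20} and \citet{nason25}. Node-specific or latent group coefficients are studied by \citet{yin21} and \citet{zhu22}, with $T\to\infty$. For fixed $T$, \citet{yang18} and \citet{kuersteiner20} remove additive effects from spatial dynamic panels, and the latter also allow heteroscedastic innovations. Unequal innovation variances leave the autoregressive matrices unchanged, so this does not cover unknown scales of the series themselves. Comparisons within a unit are a familiar way to remove fixed effects in nonlinear panels with independent units and exogenous regressors; see \citet{abrevaya00}.

The closest results are those for Gaussian copula models. \citet{liu12} show that rank methods match Gaussian rates for sparse graphical models, and \citet{fan23} treat high-dimensional copula VARs. These methods estimate every latent correlation consistently, which requires the sample length to grow faster than $\log d$. When $T$ is bounded, no single correlation can be estimated in that way. To our knowledge, no earlier result gives oracle rates for network effects at bounded $T$ with unknown node-wise scales. Table~\ref{tab} summarises the comparison.

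\begin{table}[ht]
\centering
\caption{Features covered by the theory for each approach. The first three columns refer to unknown node-wise quantities, and the last to the latent innovations.}\label{tab}
\small
\begin{tabular}{lccccc}
 & means & scales & transformations & bounded $T$ & non-Gaussian\\\hline
GNAR least squares & no & no & no & yes & yes\\
Spatial dynamic panels & yes & no & no & yes & yes\\
Copula VAR & yes & yes & yes & no & no\\
This paper & yes & yes & yes & yes & no
\end{tabular}
\end{table}

Several ingredients of our proofs are known. The arcsine law for signs of filtered Gaussian series is used by \citet{kedem94} and \citet{bandt07}, and for one-bit covariance estimation by \citet{dirksen22}. Our identification argument is a quantitative, dimension-free form of the uniqueness argument for rational covariance extension in \citet{byrnes98} and \citet{blomqvist03}. The splitting of a Gaussian vector in Appendix~\ref{app:conc} follows \citet{barber18}. The local entropy method is due to \citet{lecam73} and \citet{birge83}; see \citet{prasadan24} for star-shaped sets. \citet{dagan21} prove entropy bounds of a similar kind for one fully observed Ising configuration.

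\section{Estimation from ups and downs}\label{sec:est}

We work with a general VAR and specialise to \eqref{eq:gnar} afterwards. The innovations $u_t$ are independent $\mathrm N(0,\Sigma)$ vectors. Since scales are absorbed by the nuisance parameters, we normalise $\Sigma$ to have unit diagonal. The usual GNAR model then has $\Sigma=I$. Write $a=(\Phi_1,\dots,\Phi_p,\Sigma)$ and
\[
|a-a'|^2=\sum_{k=1}^p\|\Phi_k-\Phi_k'\|_F^2+\|\Sigma-\Sigma'\|_F^2 ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. The operator norm is $\|\cdot\|$.

\subsection{Conditions on the process}

\begin{assumptions}\label{ass}
The parameter $a$ belongs to a known non-empty set $\cA$, and $Y_t$ is the stationary Gaussian solution of \eqref{eq:var}. There is a $\kappa\ge1$ such that every $a\in\cA$ satisfies the following.
\begin{enumerate}
\item For all complex $|z|\le1$, the matrix $A(z)=I-\sum_k\Phi_kz^k$ is invertible, with $\|A(z)\|\le\kappa$ and $\|A(z)^{-1}\|\le\kappa$.
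\item The matrix $\Sigma$ has unit diagonal, and its eigenvalues lie in $[\kappa^{-1},\kappa]$.
\end{enumerate}
\end{assumptions}

These conditions bound the spectral density above and below. They allow dense and directed networks. With $\kappa$ fixed, they exclude roots close to the unit circle, dominant hubs and shocks common to all nodes.

\begin{remark}\label{rem:kappa}
The first condition holds with $\kappa=2/(1-\rho)$ whenever $\sum_k\|\Phi_k\|\le\rho<1$. It also holds, with $\kappa=3\Delta^{1/2}/(1-\rho)^2$, for every one-stage community-$\alpha$ model that satisfies \eqref{eq:l1} on an undirected network with weights $1/\deg(i)$. Here $\Delta$ is the ratio of the largest degree to the smallest non-zero degree. This covers all networks of bounded degree and all regular networks.
\end{remark}

\subsection{The sign-matching estimator}

Put $\ell=p+m+1$ and suppose that $T\ge\ell$. Cut the series into $n=\lfloor T/\ell\rfloor$ disjoint blocks of $\ell$ consecutive times. In each block the filter $\psi(B)$ produces $p+1$ consecutive vectors. Stack their signs into $\zeta_b\in\{-1,1\}^{(p+1)d}$, for $b=1,\dots,n$, and set
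\[
\widehat M=\frac1n\sum_{b=1}^n\zeta_b\zeta_b^{\top}.
\]
Let $R(a)$ be the correlation matrix of $p+1$ consecutive values of $\psi(B)Y_t$. By \eqref{eq:inv} and the arcsine law,
\[
E\widehat M=M(a):=\frac2\pi\arcsin R(a),
\]
with the arcsine applied to each entry.

Given a mesh $\varepsilon>0$, choose a maximal subset $\cN$ of $\cA$ whose points are at least $\varepsilon$ apart. It is finite because $\cA$ is bounded. The \emph{sign-matching estimator} is
\begin{equation}\label{eq:est}
\hat a=\operatorname*{argmin}_{a'\in\cN}\|\widehat M-M(a')\|_F ,
\end{equation}
with ties broken in a fixed order. Its distribution is free of the nuisance parameters. When $T=\ell$, the matrix $\widehat M$ has rank one and is far from $M(a)$. The estimator works because comparing two candidates involves only one linear functional of $\widehat M$, and that functional concentrates.

\subsection{Statistical efficiency}

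Define the minimax risk and its oracle counterpart by
\[
\mathfrak R_T(\cA)=\inf_{\tilde a(X_1,\dots,X_T)}\ \sup_{a\in\cA,\ \text{nuisance}}E|\tilde a-a|^2,\qquad
\mathfrak R_T^{\rm or}(\cA)=\inf_{\tilde a(Y_1,\dots,Y_T)}\ \sup_{a\in\cA}E|\tilde a-a|^2 .
\]
A set is \emph{star-shaped} if it contains a point $a_0$ together with the segment from $a_0$ to each of its other points.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{ass} hold, and consider either observation scheme. There is a constant $L$, depending only on $p$, $\psi$ and $\kappa$, for which the following statements hold in every dimension $d$.
\begin{enumerate}
\item[(a)] If $\cA$ is star-shaped and $T\ge p+m+1$, then
\[
\mathfrak R_T^{\rm or}(\cA)\le\mathfrak R_T(\cA)\le L\,\mathfrak R_T^{\rm or}(\cA).
\]
The estimator \eqref{eq:est}, with a suitable mesh, attains the upper bound.
\item[(b)] Let $\cA$ be arbitrary, and let $\delta>0$ and $T_0\ge1$. Suppose that some estimator based on $Y_1,\dots,Y_{T_0}$ is within $\delta$ of $a$ with probability at least $9/10$, for every $a\in\cA$. Then, for $T\ge LT_0$, the estimator \eqref{eq:est} with mesh $9\delta$ is within $L\delta$ of $a$ with probability at least $9/10$, for every $a\in\cA$ and all nuisance parameters.
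\end{enumerate}
\end{theorem}

Part (a) transfers an oracle rate without our having to know what that rate is. A class with $\Sigma=I$ is star-shaped whenever it is closed under shrinking all coefficients towards zero. Subject to Assumptions~\ref{ass}, this covers GNAR models with known communities, unknown communities or unknown orders, as well as sparse and low-rank VARs with no given network. Part (b) covers discrete classes. For example, if the oracle can identify a member of a finite class exactly, then taking $\delta$ small shows that the signs can do so from a constant multiple of the length.

The same argument gives explicit bounds.

\begin{corollary}\label{cor}
Suppose that Assumptions~\ref{ass} hold, that $T\ge p+m+1$, and that $\cA$ is contained in a union of $J$ affine subspaces of dimension at most $q$, where $q\geq1$. For a suitable mesh, all $a\in\cA$, all nuisance parameters and all $x\ge0$,
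\[
\Prob\Big\{|\hat a-a|^2>L\,\frac{q+\log J+x}{T}\Big\}\le e^{-x},
\]
where $L$ depends only on $p$, $\psi$ and $\kappa$. In particular, for the model \eqref{eq:gnar} with known communities and $\Sigma=I$, with probability at least $1-e^{-x}$,
\begin{multline}\label{eq:explicit}
\sum_{k,c}d_c(\hat\alpha_{k,c}-\alpha_{k,c})^2+\sum_{k,r,c}\|W_c\odot S_r\|_F^2(\hat\beta_{k,r,c}-\beta_{k,r,c})^2\\
+\sum_{k,r,c\ne\tilde c}\|W_{c:\tilde c}\odot S_r\|_F^2(\hat\gamma_{k,r,c:\tilde c}-\gamma_{k,r,c:\tilde c})^2\le L\,\frac{q+x}{T}.
\end{multline}
\end{corollary}

The weights in \eqref{eq:explicit} can be read from the network, and no condition on a realised design matrix is needed. If all the weights attached to free coefficients are of order $d$, then $\|\hat\theta-\theta\|_2$ is of order at most $\{q/(dT)\}^{1/2}$. In this sense dimension remains an asset. For fixed $q$ and $J=1$, the search in \eqref{eq:est} is over $O\{(dT)^{q/2}\}$ points. We make no claim of computational efficiency for larger classes.

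\begin{remark}\label{rem:ci}
Finite-sample confidence sets follow. Let $t(a)$ be the $1-e^{-x}$ quantile of $|\hat a-a|$ under $a$, which can be simulated without knowing the nuisance parameters. The set $\{a\in\cA:|\hat a-a|\le t(a)\}$ has coverage at least $1-e^{-x}$. Under Corollary~\ref{cor}, it lies within distance $\{L(q+\log J+x)/T\}^{1/2}$ of $\hat a$.
\end{remark}

\section{Limits of estimation}\label{sec:limits}

The length in Theorem~\ref{th:main}(a) is needed even for the global-$\alpha$ model without network effects.

\begin{theorem}\label{th:length}
Let $0<r\le1/(2\sqrt p)$, and consider the models $\Phi_k=\alpha_kI$, $\Sigma=I$ with $\|\alpha\|_2\le r$. If $T\le p+m$, then in either scheme, for every $d$ and every estimator $\tilde\alpha$,
\[
\sup_{\alpha,\ \text{\rm nuisance}}\Prob(\|\tilde\alpha-\alpha\|_2\ge r)\ge1/2 .
\]
\end{theorem}

These models satisfy Assumptions~\ref{ass} with $\kappa=2$. One further time point therefore takes us from no uniformly consistent estimator to the oracle rate. Relative to the $p+1$ time points that conditional least squares needs, each trend parameter costs exactly one observation per node. Unknown scales cost none, and an unknown increasing function costs the same as an unknown mean.

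Next, some condition on hubs is necessary, and \eqref{eq:l1} alone does not suffice.

\begin{proposition}\label{prop:hub}
Take the star with $d-1\geq1$ leaves and weights $1/\deg(i)$. Let $Y_t=\beta WY_{t-1}+u_t$, with $\Sigma=I$ and $\beta\in[1/2,3/5]$. The oracle can estimate $\beta$ with error $O_{\Prob}(d^{-1/2})$ from two time points. However, there is an absolute constant $c_1>0$ such that, in either scheme and for all $d$ and $T$, every estimator satisfies
\[
\sup_{\beta,\ \text{\rm nuisance}}\Prob(|\tilde\beta-\beta|\ge c_1T^{-1/2})\ge1/4 .
\]
\end{proposition}

The leaves reveal the product of $\beta$ and the hub's latent series, but only the hub's own $T$ values reveal its scale. Finally, the monotone scheme needs some restriction on the innovation law.

\begin{proposition}\label{prop:law}
In the monotone scheme, let $Y_t=\alpha Y_{t-1}+u_t$ be stationary, with $\alpha\in\{1/4,1/2\}$. Suppose only that the $u_{i,t}$ are independent and identically distributed, with mean zero, variance one and all moments finite. For all $d$, $T$ and $\tilde\alpha$, the supremum of $\Prob(|\tilde\alpha-\alpha|\ge1/8)$ over $\alpha$, the innovation law and the transformations is at least $1/2$.
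\end{proposition}

\section{Implications for modelling presidential elections}\label{sec:usa}

The main election fit of \citet{nason25} has $d=51$, $T=12$ and $p=2$. Under white noise, the limit in Proposition~\ref{prop:ls} would be $-0.1$. This exceeds in magnitude their reported standard errors for the lag-two autoregressive coefficients, which are about $0.06$. Their estimates of those coefficients lie between $-0.35$ and $-0.60$. The calculation therefore does not explain away the eight-year cycle, but it shows that standardising matters for the accompanying inference.

Twelve elections are well above our thresholds for $p=2$. Four time points suffice under arbitrary increasing transformations, and five suffice under state-specific scales and linear trends. We have not reanalysed the data, and our constants are not designed for numerical use at $d=51$. Two features of that application also lie outside our theory: nationwide swings, and communities defined from the same election results.

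\section{Conclusion}

For well-conditioned stationary Gaussian network autoregressions, unknown node-wise units do not change the minimax rate over any star-shaped class once $T\ge p+m+1$. This length cannot be reduced in general. Three questions remain open: the best constant in Theorem~\ref{th:main}, the exact rate on networks with dominant hubs, and whether the trend and scale scheme admits oracle rates at bounded $T$ when the innovation law is unknown.

\begin{center}{\large\bf Supplementary Material}\end{center}
\begin{itemize}
\item Appendix~\ref{app:prelim}: proofs of Proposition~\ref{prop:ls} and Remark~\ref{rem:kappa}.
\item Appendix~\ref{app:geom}: recovery of the coefficients from sign moments.
\item Appendix~\ref{app:conc}: concentration of sign moments.
\item Appendix~\ref{app:main}: proofs of Theorem~\ref{th:main} and Corollary~\ref{cor}.
\item Appendix~\ref{app:lower}: proofs of the results in Section~\ref{sec:limits}.
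\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Abrevaya(2000)]{abrevaya00} Abrevaya, J. (2000). Rank estimation of a generalized fixed-effects regression model. \emph{J. Econometrics} 95, 1--23.
\bibitem[Adamczak(2015)]{adamczak15} Adamczak, R. (2015). A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.} 20, no.~72.
\bibitem[Bandt and Shiha(2007)]{bandt07} Bandt, C. and Shiha, F. (2007). Order patterns in time series. \emph{J. Time Series Anal.} 28, 646--665.
\bibitem[Barber and Kolar(2018)]{barber18} Barber, R.~F. and Kolar, M. (2018). ROCKET: robust confidence intervals via Kendall's tau for transelliptical graphical models. \emph{Ann. Statist.} 46, 3422--3450.
\bibitem[Birg\'e(1983)]{birge83} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.
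\bibitem[Blomqvist et~al.(2003)]{blomqvist03} Blomqvist, A., Lindquist, A. and Nagamune, R. (2003). Matrix-valued Nevanlinna--Pick interpolation with complexity constraint: an optimization approach. \emph{IEEE Trans. Automat. Control} 48, 2172--2190.
\bibitem[Byrnes et~al.(1998)]{byrnes98} Byrnes, C.~I., Gusev, S.~V. and Lindquist, A. (1998). A convex optimization approach to the rational covariance extension problem. \emph{SIAM J. Control Optim.} 37, 211--229.
\bibitem[Dagan et~al.(2021)]{dagan21} Dagan, Y., Daskalakis, C., Dikkala, N. and Kandiros, A.~V. (2021). Learning Ising models from one or multiple samples. \emph{Proc. 53rd ACM Symposium on Theory of Computing}.
\bibitem[Dirksen et~al.(2022)]{dirksen22} Dirksen, S., Maly, J. and Rauhut, H. (2022). Covariance estimation under one-bit quantization. \emph{Ann. Statist.} 50, 3538--3562.
\bibitem[Fan et~al.(2023)]{fan23} Fan, Y., Han, F. and Park, H. (2023). Estimation and inference in a high-dimensional semiparametric Gaussian copula vector autoregressive model. \emph{J. Econometrics} 237.
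\bibitem[Gaver and Lewis(1980)]{gaver80} Gaver, D.~P. and Lewis, P.~A.~W. (1980). First-order autoregressive gamma sequences and point processes. \emph{Adv. Appl. Probab.} 12, 727--745.
\bibitem[Kedem(1994)]{kedem94} Kedem, B. (1994). \emph{Time Series Analysis by Higher Order Crossings}. IEEE Press.
\bibitem[Knight et~al.(2020)]{knight20} Knight, M., Leeming, K., Nason, G. and Nunes, M. (2020). Generalized network autoregressive processes and the GNAR package. \emph{J. Stat. Softw.} 96(5).
\bibitem[Kuersteiner and Prucha(2020)]{kuersteiner20} Kuersteiner, G.~M. and Prucha, I.~R. (2020). Dynamic spatial panel models: networks, common shocks, and sequential exogeneity. \emph{Econometrica} 88, 2109--2146.
\bibitem[Le~Cam(1973)]{lecam73} Le~Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.
\bibitem[Liu et~al.(2012)]{liu12} Liu, H., Han, F., Yuan, M., Lafferty, J. and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. \emph{Ann. Statist.} 40, 2293--2326.
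\bibitem[Nason et~al.(2025)]{nason25} Nason, G., Salnikov, D. and Cortina-Borja, M. (2025). Generalized network autoregressive modelling of longitudinal networks with application to presidential elections in the USA. arXiv:2503.10433.
\bibitem[Neyman and Scott(1948)]{neyman48} Neyman, J. and Scott, E.~L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\bibitem[Nickell(1981)]{nickell81} Nickell, S. (1981). Biases in dynamic models with fixed effects. \emph{Econometrica} 49, 1417--1426.
\bibitem[Prasadan and Neykov(2024)]{prasadan24} Prasadan, A. and Neykov, M. (2024). Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv preprint.
\bibitem[Talagrand(1995)]{talagrand95} Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 73--205.
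\bibitem[Yang(2018)]{yang18} Yang, Z. (2018). Unified M-estimation of fixed-effects spatial dynamic models with short panels. \emph{J. Econometrics} 205, 423--447.
\bibitem[Yin et~al.(2021)]{yin21} Yin, H., Safikhani, A. and Michailidis, G. (2021). A general modeling framework for network autoregressive processes. arXiv:2110.09596.
\bibitem[Zhu et~al.(2017)]{zhu17} Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. \emph{Ann. Statist.} 45, 1096--1123.
\bibitem[Zhu et~al.(2022)]{zhu22} Zhu, X., Xu, G. and Fan, J. (2022). Simultaneous estimation and group identification for network vector autoregressive model with heterogeneous nodes. arXiv:2209.12229.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Least-squares bias and conditioning}\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Let $U_i\in\mathbb R^T$ be the standardised series at node $i$, so that $\sum_tU_{i,t}=0$ and $\sum_tU_{i,t}^2=T$. These vectors are independent, bounded and exchangeable in time. Hence $EU_{i,t}=0$, $EU_{i,t}^2=1$, and $EU_{i,t}U_{i,s}=-1/(T-1)$ for $s\ne t$.

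Let $G$ be the $p\times p$ matrix with unit diagonal and all other entries $-1/(T-1)$. It is positive definite. Divide the normal equations by $d(T-p)$. Since $W$ has zero diagonal, their matrix has expectation $\diag(G,wG)$, where $w=\|W\|_F^2/d$ is bounded away from zero and infinity. Their right-hand side has expectation $(-\mathbf 1_p/(T-1),0)$. Every entry is an average over nodes of bounded terms, each independent of all but a bounded number of the others. Its variance is therefore $O(1/d)$. The result follows from $G\mathbf 1_p=\{(T-p)/(T-1)\}\mathbf 1_p$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:kappa}]
The first statement follows from the Neumann series. For the second, conjugating $W$ by the square root of the degree matrix gives a symmetric contraction on the non-isolated nodes. Thus $\|W^j\|\le\Delta^{1/2}$ for every $j$.

By \eqref{eq:l1}, we have $\sum_k|\Phi_k|\le P_1+P_2W$ entrywise, for non-negative diagonal matrices with $P_1+P_2\le\rho I$. Hence $\|A(z)\|\le3\Delta^{1/2}$. Since $(I-P_1)^{-1}P_2\le\rho I$, the Neumann series for $A(z)^{-1}$ is dominated entrywise by
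\[
(I-P_1-P_2W)^{-1}=\sum_{j\ge0}\{(I-P_1)^{-1}P_2W\}^j(I-P_1)^{-1}\le\frac1{1-\rho}\sum_{j\ge0}\rho^jW^j .
\]
The last matrix has norm at most $\Delta^{1/2}/(1-\rho)^2$.
\end{proof}

\section{Recovering the coefficients from sign moments}\label{app:geom}

In Appendices~\ref{app:geom}--\ref{app:main}, all constants, including those implied by $\lesssim$, depend only on $p$, $\psi$ and $\kappa$. A prime marks a quantity computed from $a'$, and $\int$ denotes the average over $\omega\in[-\pi,\pi]$. We repeatedly use
\begin{equation}\label{eq:rules}
\begin{split}
\|PQ-P'Q'\|_F&\le\|P-P'\|_F\|Q\|+\|P'\|\|Q-Q'\|_F,\\
\|P^{-1}-P'^{-1}\|_F&\le\|P^{-1}\|\|P'^{-1}\|\|P-P'\|_F .
\end{split}
\end{equation}
Thus products and inverses are Lipschitz in Frobenius norm, with constants free of the dimension, whenever the relevant operator norms are bounded.

\subsection{Covariances of the latent process}

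Let $V_b$ stack the $p+1$ values of $\psi(B)Y_t$ in block $b$, so that $\zeta_b=\sign V_b$. Let $\Gamma_T$ be the covariance matrix of $(Y_1,\dots,Y_T)$.

\begin{lemma}\label{lem:cov}
The eigenvalues of $\Gamma_T$ and of $\cov(V_1,\dots,V_n)$ lie between two positive constants. Moreover, $\|\Gamma_T-\Gamma_T'\|_F^2\lesssim T|a-a'|^2$. The Kullback--Leibler divergence between the laws of $(Y_1,\dots,Y_T)$ under $a$ and $a'$ is at most $L_1T|a-a'|^2$, for a constant $L_1$.
\end{lemma}

\begin{proof}
We have $EY_{t+k}Y_t^\top=\int e^{ik\omega}F(\omega)$, where
\[
F(\omega)=A(e^{-i\omega})^{-1}\Sigma\{A(e^{-i\omega})^{-1}\}^*.
\]
The eigenvalues of $F$, and hence those of $\Gamma_T$, lie in $[\kappa^{-3},\kappa^3]$. Each $V_b$ is the image of its own block of $Y$ under $\Psi\otimes I_d$, where $\Psi$ is the $(p+1)\times\ell$ matrix of the filter. This matrix has full row rank and depends only on $p$ and $\psi$. The blocks are disjoint, so the first claim follows.

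By \eqref{eq:rules}, $\|F-F'\|_F\lesssim|a-a'|$ at every frequency. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\|\Gamma_T-\Gamma_T'\|_F^2\le T\int\|F-F'\|_F^2 ,
\end{equation}
which proves the second claim. The divergence equals $\frac12\sum_j(\lambda_j-1-\log\lambda_j)$, where the $\lambda_j\ge\kappa^{-6}$ are the eigenvalues of $\Gamma_T'^{-1/2}\Gamma_T\Gamma_T'^{-1/2}$. Since $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$, the divergence is $\lesssim\|\Gamma_T-\Gamma_T'\|_F^2$.
\end{proof}

\subsection{A dimension-free inverse}

The next lemma is where the length $p+m+1$ enters.

\begin{lemma}\label{lem:geom}
For all $a,a'\in\cA$, we have $\|M(a)\|\lesssim1$ and
\[
|a-a'|\lesssim\|M(a)-M(a')\|_F\lesssim|a-a'| .
\]
\end{lemma}

\begin{proof}
Let $D$ be the diagonal matrix of standard deviations of $\psi(B)Y_t$. By Lemma~\ref{lem:cov}, the eigenvalues of $D$ and of $R=R(a)$ lie between positive constants. The same lemma and \eqref{eq:rules} give $\|D-D'\|_F\lesssim|a-a'|$, and then $\|R-R'\|_F\lesssim|a-a'|$.

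\emph{Step 1: signs and correlations.} The off-diagonal entries of $R$ are at most $1-\lambda_{\min}(R)$ in absolute value. On that range the derivative of the arcsine lies between $1$ and a constant. Since $R$ and $R'$ have the same diagonal,
\[
\|R-R'\|_F\lesssim\|M(a)-M(a')\|_F\lesssim\|R-R'\|_F .
\]
The power series of $(2/\pi)\arcsin$ has non-negative coefficients that sum to one. By Schur's inequality, every positive entrywise power of the correlation matrix $R$ has norm at most $\|R\|$. Hence $\|M(a)\|\le\|R\|\lesssim1$. It remains to prove that $|a-a'|\lesssim\|R-R'\|_F$.

\emph{Step 2: removing the filter.} The process $\tilde Y_t=D^{-1}Y_t$ is a causal VAR of order $p$ with
\[
\tilde\Phi_k=D^{-1}\Phi_kD,\qquad\tilde\Sigma=D^{-1}\Sigma D^{-1},\qquad\tilde F=D^{-1}FD^{-1}.
\]
The eigenvalues of $\tilde F$ lie between positive constants. Put $h(\omega)=|\psi(e^{-i\omega})|^2$. The blocks of $R$ are
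\[
R_k=\int e^{ik\omega}h\tilde F,\qquad|k|\le p .
\]
The inverse of $\tilde F$ is a trigonometric polynomial of degree at most $p$. So is the Hermitian matrix function
\[
Q:=\tilde F'^{-1}-\tilde F^{-1}=\sum_{|k|\le p}Q_ke^{ik\omega}.
\]
Since $\tilde F-\tilde F'=\tilde FQ\tilde F'$, we obtain
\begin{equation}\label{eq:key}
\sum_{|k|\le p}\tr\{Q_k(R_k-R_k')\}=\int h\tr(Q\tilde FQ\tilde F')=\int h\|\tilde F^{1/2}Q\tilde F'^{1/2}\|_F^2\gtrsim\int h\|Q\|_F^2 .
\end{equation}
The function $h$ has finitely many zeros. Thus $(\int h|f|^2)^{1/2}$ and $(\int|f|^2)^{1/2}$ are equivalent norms on the space of scalar trigonometric polynomials $f$ of degree at most $p$. Applying this to each entry of $Q$ gives
\[
\int h\|Q\|_F^2\gtrsim\int\|Q\|_F^2=\sum_k\|Q_k\|_F^2 .
\]
By the Cauchy--Schwarz inequality, the left side of \eqref{eq:key} is at most $(\sum_k\|Q_k\|_F^2)^{1/2}\|R-R'\|_F$. Therefore
\begin{equation}\label{eq:spec}
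\int\|\tilde F-\tilde F'\|_F^2\lesssim\int\|Q\|_F^2\lesssim\|R-R'\|_F^2 .
\end{equation}

\emph{Step 3: removing the scales.} Let $\tilde\Gamma$ be the covariance matrix of $p+1$ consecutive values of $\tilde Y_t$. Its eigenvalues lie between positive constants. By \eqref{eq:spec} and the argument for \eqref{eq:parseval}, $\|\tilde\Gamma-\tilde\Gamma'\|_F\lesssim\|R-R'\|_F$. The Yule--Walker equations express $(\tilde\Phi_1,\dots,\tilde\Phi_p)$ as a block of $\tilde\Gamma$ times the inverse of a principal block, and $\tilde\Sigma$ as a Schur complement. Hence \eqref{eq:rules} yields
\[
\sum_k\|\tilde\Phi_k-\tilde\Phi_k'\|_F+\|\tilde\Sigma-\tilde\Sigma'\|_F\lesssim\|R-R'\|_F .
\]
As $\Sigma$ has unit diagonal, the diagonal of $\tilde\Sigma$ is $D^{-2}$. It follows that $\|D-D'\|_F\lesssim\|R-R'\|_F$. Applying \eqref{eq:rules} to $\Phi_k=D\tilde\Phi_kD^{-1}$ and $\Sigma=D\tilde\Sigma D$ completes the proof.
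\end{proof}

\section{Concentration of sign moments}\label{app:conc}

A random vector $\zeta$ has \emph{convex concentration with constant $K$} if
\[
\Prob\{|f(\zeta)-Ef(\zeta)|\ge t\}\le2e^{-t^2/K^2}
\]
for all $t>0$ and all convex $1$-Lipschitz functions $f$. We use two published results. First, a vector with independent coordinates in $[-1,1]$ has this property with an absolute constant \citep{talagrand95}. Second, if $\zeta$ has mean zero and convex concentration with constant $K$, then for every matrix $H$,
\begin{equation}\label{eq:hw}
\Prob(|\zeta^\top H\zeta-E\zeta^\top H\zeta|\ge t)\le2\exp\Big\{-c_*\min\Big(\frac{t^2}{K^4\|H\|_F^2},\frac t{K^2\|H\|}\Big)\Big\},
\end{equation}
where $c_*>0$ is absolute \citep{adamczak15}. Write $\langle P,Q\rangle=\tr(P^\top Q)$.

\begin{lemma}\label{lem:conc}
There is a constant $c_2>0$ such that, for $T\ge\ell$, all $a\in\cA$, all $H\neq0$ and all $t>0$,
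\[
\Prob\{|\langle H,\widehat M-M(a)\rangle|\ge t\}\le2\exp\Big\{-c_2T\min\Big(\frac{t^2}{\|H\|_F^2},\frac t{\|H\|}\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $V=(V_1,\dots,V_n)$ and $\zeta=\sign V$, which has mean zero. By Lemma~\ref{lem:cov}, the eigenvalues of $\cov(V)$ lie in $[\lambda,\Lambda]$ for positive constants $\lambda$ and $\Lambda$. Write $V=G+\sqrt\lambda Z$, where $Z$ is standard normal and $G$ is an independent centred Gaussian vector with $\|\cov(G)\|\le\Lambda$.

Let $f$ be convex and $1$-Lipschitz, and put $\bar f(x)=Ef\{\sign(x+\sqrt\lambda Z)\}$. Given $G$, the coordinates of $\zeta$ are independent. Talagrand's inequality shows that $f(\zeta)-\bar f(G)$ is conditionally sub-Gaussian with an absolute constant. In particular, its conditional variance is bounded by an absolute constant.

The function $\bar f$ is the convolution of a bounded function with a Gaussian density, so it is smooth. Differentiating the density gives, for any unit vector $v$,
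\[
|v^\top\nabla\bar f(x)|=\lambda^{-1/2}\big|\cov\big[f\{\sign(x+\sqrt\lambda Z)\},\,v^\top Z\big]\big|\lesssim1 .
\]
Thus $\bar f$ is Lipschitz. By Gaussian concentration, $\bar f(G)-E\bar f(G)$ is sub-Gaussian with a constant $\lesssim1$. Adding the two deviations shows that $\zeta$ has convex concentration with $K\lesssim1$.

Now apply \eqref{eq:hw} to $n^{-1}I_n\otimes H$. This matrix has squared Frobenius norm $\|H\|_F^2/n$ and operator norm $\|H\|/n$, and $n\ge T/(2\ell)$.
\end{proof}

\section{Nonasymptotic bounds}\label{app:main}

For $r>0$, let $N(r)$ be the largest size of a subset of $\cA$ in which all distances between distinct points lie in $[r,4r]$. We bound the error of \eqref{eq:est} from above, and the oracle error from below, in terms of this one function.

\subsection{Upper bounding the error}

\begin{lemma}\label{lem:upper}
There are constants $\eta>0$ and $L_2$ with the following property. Suppose that $T\ge\ell$ and
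\begin{equation}\label{eq:entropy}
\log N(r)\le\eta Tr^2\qquad\text{for all }r\ge\varepsilon/4 .
\end{equation}
Then, for all $a\in\cA$ and $x\ge0$, the estimator \eqref{eq:est} with mesh $\varepsilon$ satisfies
\[
\Prob\{|\hat a-a|^2>L_2(\varepsilon^2+x/T)\}\le e^{-x}/10 .
\]
\end{lemma}

\begin{proof}
By maximality of $\cN$, there is an $a^\circ\in\cN$ with $|a^\circ-a|<\varepsilon$.

\emph{One competitor.} Fix $a'\in\cN$ and put $H=M(a')-M(a^\circ)$. If $\hat a=a'$, then expanding the squares in \eqref{eq:est} gives
\[
\|H\|_F^2\le2\langle H,\widehat M-M(a)\rangle+2\langle H,M(a)-M(a^\circ)\rangle .
\]
By Lemma~\ref{lem:geom}, there is a constant $L_0\ge1$ such that $|a'-a^\circ|\ge L_0\varepsilon$ implies $\|M(a)-M(a^\circ)\|_F\le\|H\|_F/4$. In that case $\hat a=a'$ forces $\langle H,\widehat M-M(a)\rangle\ge\|H\|_F^2/4$. Lemma~\ref{lem:geom} also gives $\|H\|\lesssim1$ and $\|H\|_F\gtrsim|a'-a^\circ|$. By Lemma~\ref{lem:conc}, for a constant $c_0>0$,
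\begin{equation}\label{eq:one}
\Prob(\hat a=a')\le2\exp(-c_0T|a'-a^\circ|^2)\qquad\text{whenever }|a'-a^\circ|\ge L_0\varepsilon .
\end{equation}
Set $\eta=c_0/24$.

\emph{Counting competitors.} For $j\ge0$, define
\[
\cN_j=\{a'\in\cN:2^j\varepsilon\le|a'-a^\circ|<2^{j+1}\varepsilon\},\qquad y_j=c_0T4^j\varepsilon^2/2 .
\]
Any subset of $\cA$ of diameter at most $4r$ is a union of at most $N(r)$ sets of diameter at most $2r$. To see this, intersect it with the balls of radius $r$ about a maximal $r$-separated subset. Apply this repeatedly to $\cN_j$, with $r=2^j\varepsilon,2^{j-1}\varepsilon,\dots,\varepsilon/4$. The final pieces have diameter at most $\varepsilon/2$, so each contains at most one point. By \eqref{eq:entropy},
\[
|\cN_j|\le\exp(\tfrac43\eta T4^j\varepsilon^2)\le e^{y_j}.
\]
Together with \eqref{eq:one}, this gives $\Prob(\hat a\in\cN_j)\le2e^{-y_j}$ whenever $2^j\ge L_0$.

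\emph{Summing.} If $\cN_j$ is non-empty, then $a^\circ$ and any point of $\cN_j$ show that $N(2^j\varepsilon)\ge2$. Then \eqref{eq:entropy} gives $y_j\ge12\log2>8$. Let $j_0$ be the least integer with $2^{j_0}\ge L_0$ and $y_{j_0}\ge2x$. Every non-empty $\cN_j$ with $j\ge j_0$ has $y_j\ge\max(8,2x)\ge4+x$. Since $y_{j+1}=4y_j$,
\[
\Prob(|\hat a-a^\circ|\ge2^{j_0}\varepsilon)\le3e^{-4-x}\le e^{-x}/10 .
\]
Outside this event $|\hat a-a|\le2^{j_0+1}\varepsilon$. Minimality of $j_0$ gives $4^{j_0}\varepsilon^2\le\max\{4L_0^2\varepsilon^2,16x/(c_0T)\}$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

We use the following testing bound.

\begin{lemma}\label{lem:fano}
Suppose that $N\ge2$ distributions have pairwise Kullback--Leibler divergences at most $(\log N)/10$. Then every rule for choosing among them errs with probability at least $1/4$ under one of them.
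\end{lemma}

\begin{proof}
For $N\ge3$, Fano's inequality bounds the average error below by $9/10-\log2/\log3>1/4$. For $N=2$, Pinsker's inequality bounds the total variation distance by $1/5$, so the average error is at least $2/5$.
\end{proof}

\begin{proof}[Proof of part (a)]
The first inequality holds because $X=Y$ is one choice of nuisance parameters. For the second, we may assume that $\cA$ has at least two points. Put
\[
r_*=\sup\{r>0:\log N(r)>\eta Tr^2\}.
\]
For $0<t\leq1$, the map $a\mapsto a_0+t(a-a_0)$ sends $\cA$ into itself and multiplies distances by $t$. Hence $N(r)\ge2$ whenever $\cA$ contains two points at distance at least $r$. This shows that $r_*>0$. Also $r_*<\infty$, since $\cA$ is bounded.

Condition \eqref{eq:entropy} holds with $\varepsilon=8r_*$. Integrating the bound in Lemma~\ref{lem:upper} gives $E|\hat a-a|^2\lesssim r_*^2+1/T$. If $N(2r_*)\ge2$, then $4\eta Tr_*^2\ge\log2$, so $1/T\lesssim r_*^2$. If $N(2r_*)=1$, then $\cA$ has diameter at most $2r_*$. In both cases
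\[
\sup_{a\in\cA}E|\hat a-a|^2\lesssim r_*^2 .
\]

For the oracle, choose $r>r_*/2$ with $\log N(r)>\eta Tr^2$, and take $N(r)\ge2$ points whose distances lie in $[r,4r]$. Shrink them towards $a_0$ by the constant factor $t$, where $t^2=\min\{1,\eta/(160L_1)\}$. By Lemma~\ref{lem:cov}, the pairwise divergences of the resulting laws are at most
\[
16L_1Tt^2r^2\le\{\log N(r)\}/10 .
\]
The new points are at least $tr$ apart. By Lemma~\ref{lem:fano}, every oracle estimator misses one of them by at least $tr/2$ with probability at least $1/4$. Thus $\mathfrak R_T^{\rm or}(\cA)\ge t^2r^2/16\gtrsim r_*^2$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $r>2\delta$ with $N(r)\ge2$, and take $N(r)$ points whose distances lie in $[r,4r]$. Rounding the given oracle estimator to the nearest of these points errs with probability at most $1/10$ under each of them. By Lemma~\ref{lem:fano}, some pairwise divergence exceeds $\{\log N(r)\}/10$. Lemma~\ref{lem:cov} then gives
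\[
\log N(r)\le160L_1T_0r^2 .
\]
This also holds trivially when $N(r)=1$. If $T\ge\max(\ell,160L_1/\eta)\,T_0$, then \eqref{eq:entropy} holds with $\varepsilon=9\delta$. Apply Lemma~\ref{lem:upper} with $x=0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
By comparing volumes, an affine space of dimension at most $q$ contains at most $9^q$ points whose distances lie in $[r,4r]$. Hence $N(r)\le J9^q$ for every $r$, and \eqref{eq:entropy} holds with
\[
\varepsilon^2=16\log(J9^q)/(\eta T).
\]
The first claim follows from Lemma~\ref{lem:upper}. At each lag in \eqref{eq:gnar}, the matrices multiplying different coefficients have disjoint supports. The left side of \eqref{eq:explicit} therefore equals $|\hat a-a|^2$, and we take $J=1$.
\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{th:length}}

\begin{proof}
It suffices to take $T=p+m$. It also suffices to treat the trend and scale scheme, because the monotone scheme contains it when $\psi=1-z$. The nodes are independent, and each filtered series consists of $p$ consecutive values of a stationary Gaussian process.

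The correlation matrix of these values is determined by $p-1$ autocorrelations, which depend continuously on $\alpha$. By the Borsuk--Ulam theorem, there is an $\alpha$ with $\|\alpha\|_2=r$ for which $\alpha$ and $-\alpha$ give the same correlation matrix. For $p=1$ this is immediate. Under each of $\pm\alpha$, choose a common scale $\sigma_i$ that gives $\psi(B)X_{i,t}$ unit variance. The filtered data then have the same law $P_0$ in both cases.

The data are in linear one-to-one correspondence with the pair formed by $(X_1,\dots,X_m)$ and the filtered data. The values $f_i(1),\dots,f_i(m)$ can be chosen freely and determine $f_i$. Give them independent $\mathrm N(0,\tau^2)$ priors. Given $Y$, the vector $(X_1,\dots,X_m)$ is then a fixed translate of $\mathrm N(0,\tau^2I)$. By dominated convergence, the total variation distance between the law of the pair and $\mathrm N(0,\tau^2I)\otimes P_0$ tends to zero as $\tau\to\infty$, under both $\alpha$ and $-\alpha$.

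The events $\|\tilde\alpha-\alpha\|_2<r$ and $\|\tilde\alpha+\alpha\|_2<r$ are disjoint. The two error probabilities, averaged over the priors, therefore sum to at least $1-o(1)$. Letting $\tau\to\infty$ proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hub}}

\begin{proof}
Label the hub $0$, and use a bar for averages over the leaves. The oracle estimator $\bar Y_2/Y_{0,1}$ has error $\bar u_2/Y_{0,1}=O_{\Prob}(d^{-1/2})$, since $Y_{0,1}$ is Gaussian with variance at least one.

For $\lambda\in[1,6/5]$, take $\beta=\lambda/2$ and no trends. Give the hub scale $\lambda$ and the leaves scale one. The observed process satisfies
\[
X_{0,t}=\tfrac12\lambda^2\bar X_{t-1}+\lambda u_{0,t},\qquad X_{i,t}=\tfrac12X_{0,t-1}+u_{i,t}\quad(i\ne0).
\]
The deviations $X_{i,t}-\bar X_t$ of the leaves have a law free of $\lambda$ and are independent of the process $(X_{0,t},\bar X_t)$. Under stationarity, $X_{0,t}$ and $\bar X_t$ are uncorrelated, with variances
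\[
v_0=\frac{\lambda^2+\lambda^4/\{4(d-1)\}}{1-\lambda^4/16},\qquad\bar v=\frac{v_0}4+\frac1{d-1}.
\]
Both lie in $[1/4,3]$ and are Lipschitz in $\lambda$, uniformly in $d$. In each transition, only the conditional law of the hub depends on $\lambda$. By the chain rule, the divergence in either direction between the laws at $\lambda$ and at $1$ is at most an absolute constant times $T(\lambda-1)^2$. Take $\lambda-1$ to be a sufficiently small multiple of $T^{-1/2}$ and apply Lemma~\ref{lem:fano} with $N=2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:law}}

\begin{proof}
For $0<\alpha<1$ and $\nu>0$, there is a stationary process $Z_t=\alpha Z_{t-1}+e_t$ with $\mathrm{Gamma}(\nu,1)$ marginals; see \citet{gaver80}. Its innovations are independent, with Laplace transform $\{(1+\alpha s)/(1+s)\}^\nu$. Thus they have all moments finite, and $\Prob(e_t=0)=\alpha^\nu$. An increasing affine map turns $Z_t$ into a latent process whose innovations have mean zero and variance one. Any increasing function of $Z_t$ is therefore an admissible observed series.

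Compare $X_t=Z_t$, with coefficient $1/2$ and shape $\nu$, against $X_t=Z_t^{1/2}$, with coefficient $1/4$ and shape $\nu/2$. In both cases $X_t=2^{1-t}X_1$ for all $t\le T$ with probability $2^{-\nu(T-1)}$. The variable $X_1^\nu$ has density
\[
\exp(-x^{1/\nu'})/\Gamma(1+\nu'),\qquad x>0,
\]
where $\nu'=\nu$ in the first case and $\nu'=\nu/2$ in the second. As $\nu\to0$, both densities converge almost everywhere to the uniform density on $(0,1)$. By Scheff\'e's lemma, the total variation distance between the two laws of $(X_1,\dots,X_T)$ tends to zero. The same holds for $d$ independent copies. The events $|\tilde\alpha-1/2|<1/8$ and $|\tilde\alpha-1/4|<1/8$ are disjoint, so the two error probabilities sum to at least $1-o(1)$.
\end{proof}

\end{document}
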